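\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lev}{\mathrm{level}}
\newcommand{\cN}{\mathcal{N}}

\title{Randomized Cost Sharing with Predictions:\\ Near-Logarithmic Error Dependence for Scheduling\\ and an Impossibility for General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resource-aware protocol divides the cost of each edge of a network among its users without seeing the rest of the traffic. Suppose that $n$ players share a source and a sink, and that the protocol has a prediction of $n$ with error $\delta$. For series-parallel networks with arbitrary non-decreasing costs, Gkatzelis, Kollias, Sgouritsa and Tan obtained a price of anarchy of $4D$, where $D=\min\{\delta+1,n\}$. We ask whether the linear dependence on $D$ and the restriction on the network are necessary.

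We first study randomized protocols whose overcharging depends on the identities of the users. The guarantees hold in expectation, for any set of players that is independent of the protocol's coins. For parallel links we achieve a price of anarchy of $O(f(D))$ for every non-decreasing $f$ with $\sum_r 1/f(2^r)<\infty$, such as one of order $\log D\,(\log\log D)^2$. If $x/f(x)$ is non-decreasing, this condition is also necessary for protocols under which best responses always converge. For series-parallel networks whose paths have at most $d$ edges, we achieve $O(\log^2(2nd))$ with no prediction. We then show that no guarantee is possible for general networks. On a fixed network with ten vertices and convex costs, and with a large enough universe of potential players, every stable protocol has an unbounded price of anarchy, even if it is randomized, $n\le 6$, and $\delta\le 3$.
\end{abstract}

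\section{Introduction}
We study symmetric network cost-sharing games. Each of $n$ players selects a path from a source $s$ to a sink $t$. An edge $e$ that is used by $\ell$ players generates a cost $c_e(\ell)$, and a cost-sharing protocol determines what each of them pays for it. The players minimize their own payments. The protocol is judged by its \emph{price of anarchy} (PoA), which compares the total payment in the worst Nash equilibrium with the optimal cost. When the network consists of parallel links, these games are known as scheduling games.

A \emph{resource-aware} protocol knows the network and its cost functions, but the shares on an edge may depend only on the users of that edge. In particular, no edge knows $n$. This is a serious handicap, because the optimal solution can change completely when one more player appears. \citet{GKST22} proposed to supply the protocol with a prediction $\hat n$. For series-parallel networks with arbitrary non-decreasing costs, they achieved a PoA of
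\[
4D,\qquad\text{where } D=\min\{\delta+1,\,n\}\text{ and }\delta=|n-\hat n|.
\]
Their \emph{consistency}, the guarantee for a correct prediction, is thus constant. Their \emph{robustness}, the guarantee for an arbitrary prediction, is linear in $n$, and an error of one percent already gives a linear bound. They singled out more general combinations of networks and cost functions as the main direction for further work. This leads to the question that we address:

\begin{center}
\emph{How slowly can the price of anarchy grow with the prediction error,\\ and does any such guarantee hold on all networks?}
\end{center}

\subsection{Our Results}
Our protocols are randomized. The designer draws a random label for each potential player, once and independently, and a player's prices depend on her label. The labels are public, and the set of participants does not depend on them. For every outcome of the labels, the game has a unique pure equilibrium and best responses converge to it. As in \citet{GPS21}, the total charge on an edge may depend on who uses it. All overcharging counts toward the social cost. Throughout, we assume that the optimal cost is positive.

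\medskip\noindent
\textbf{Parallel Links (Section~\ref{sec:parallel}).}
For arbitrary non-decreasing costs, we improve the dependence on the error almost exponentially. For every non-decreasing $f\ge1$ such that
\begin{equation}\label{eq:sum}
\sum_{r\ge 0}\frac{1}{f(2^r)}<\infty,
\end{equation}
there is a protocol with expected PoA $O(f(D))$ (Theorem~\ref{thm:pred}). One protocol therefore has constant consistency, error dependence $O(\log\delta\,(\log\log\delta)^2)$, and robustness $O(\log n\,(\log\log n)^2)$.

This is the exact answer for \emph{convergent} protocols, those under which best responses always converge. If $x/f(x)$ is non-decreasing, such protocols can guarantee $O(f(D))$ only if \eqref{eq:sum} holds, and deterministic ones only if $f$ is linear (Theorem~\ref{thm:lower}). Without a prediction, we achieve an expected PoA of $3+7\ln n$ (Theorem~\ref{thm:warm}).

\medskip\noindent
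\textbf{Series-Parallel Networks (Section~\ref{sec:sp}).}
For arbitrary non-decreasing costs, we give a protocol with expected PoA $O(\log^2(2nd))$, where $d$ is the largest number of edges on an $s$--$t$ path (Theorem~\ref{thm:sp}). It uses no prediction. For networks of size polynomial in $n$, it improves on the bound $4D$ unless the prediction is correct up to a polylogarithmic number of players.

\medskip\noindent
\textbf{General Networks (Section~\ref{sec:general}).}
For general networks the answer is negative. We give one network with 10 vertices and 18 edges on which no function of $n$ and $\delta$ bounds the PoA, once the universe of potential players exceeds an absolute constant (Theorem~\ref{thm:general}). The network can be taken undirected or directed acyclic, and its costs are positive and convex. The result covers \emph{all} protocols that guarantee a pure equilibrium, whether or not they are randomized or convergent. The idea is that a Braess graph forces every good protocol to treat certain pairs of players almost symmetrically. We then use such graphs as the edges of a larger network in which this symmetry is harmful.

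\subsection{Related Work}
The design of network cost-sharing protocols with good equilibria goes back to \citet{CRV10}. \citet{CS19} introduced resource-aware protocols and used Ramsey theory to prove lower bounds for them, as we do in Section~\ref{sec:general}. For scheduling games with general costs, \citet{CGS24} proved a lower bound of $\Omega(\sqrt n)$. It applies to deterministic protocols whose total charge on an edge depends only on the load. To our knowledge, the best previous upper bound for general costs without information about the players is $O(n)$.

\citet{GPS21} obtained a constant PoA for scheduling games when two participants are known in advance, and a logarithmic one when the participation probabilities are known. They require a condition on the costs, such as $c(\ell+1)/c(\ell)=O(1)$. We need neither kind of information and no such condition. Our levels (Lemma~\ref{lem:levels}) come from their doubling algorithm and from its extension to series-parallel networks by \citet{GKST22}.

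Beyond series-parallel networks, \citet{FR15} showed that equal sharing has an unbounded PoA when edges have capacities. \citet{GKST22} observed that on the Braess graph no online assignment of paths is competitive, and they left open whether a different protocol could avoid this obstacle. For convex costs on directed acyclic graphs, \citet{CGLS20} proved a lower bound of $\Omega(n)$ for budget-balanced protocols, and of $1.18$ for protocols that may overcharge. Theorem~\ref{thm:general} replaces both by unboundedness.

Predictions have also been used in coordination mechanisms for congestion games \citep{CCSV25,CCSV26}. The latter paper shows that making all equilibria optimal under a correct prediction precludes bounded robustness. Our impossibility result concerns a different model and does not require optimality at any demand.

Our use of randomness is related to the online facility location algorithm of \citet{M01}, which opens an expensive facility with probability proportional to the cost of the cheap alternative. The rounding in our warm-up is a form of min-hashing \citep{C97}. \citet{CEFJ15} and \citet{FFR17} use dynamic posted prices to make selfish agents imitate online algorithms. Their prices can depend on the global state and are not part of the objective. Ours depend on the state of one edge and are counted in full.

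\section{Preliminaries}
We are given a graph $G=(V,E)$ with a source $s$ and a sink $t$. Each edge has a non-decreasing cost function $c_e$ with $c_e(0)=0$. There is a finite universe $\cN$ of potential players, and our upper bounds do not depend on its size. A non-empty set $N\subseteq\cN$ of $n$ players participates, and each of them chooses a simple $s$--$t$ path. We write $\OPT(n)$ for the minimum total cost of routing $n$ players, and we assume $\OPT(1)>0$. A prediction is a number $\hat n\in\{1,\dots,|\cN|\}$. A network is \emph{series-parallel} if it is built from single edges by series and parallel compositions.

\medskip\noindent
\textbf{Cost-Sharing Protocols.}
A deterministic resource-aware protocol specifies a share $\xi_{ie}(S)\ge0$ for every edge $e$, set of users $S\subseteq\cN$, and player $i\in S$, such that $\sum_{i\in S}\xi_{ie}(S)\ge c_e(|S|)$. The shares may depend on the network, the costs, and the prediction. A player pays the sum of her shares. A profile is a \emph{pure Nash equilibrium} (PNE) if no player can pay less by changing her path.

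A protocol is \emph{stable} if a PNE exists for every $N$. It is \emph{convergent} if, for every $N$, every sequence of strictly improving best responses is finite. Convergent protocols are stable. They include all protocols that induce potential games, such as those of \citet{GKST22}.

\medskip\noindent
\textbf{Price of Anarchy.}
A randomized protocol is a distribution over deterministic ones. It is stable, or convergent, if all of its realizations are. For a fixed set $N$, we define
\[
\poa(N)=\frac{\E\,[\text{largest total payment in a PNE of the game on }N]}{\OPT(n)}.
\]

\medskip\noindent
\textbf{Posted-Price Protocols.}
A \emph{slot} is a pair $\sigma=(e,\ell)$ with $1\le\ell\le|\cN|$. Its \emph{marginal cost} is $m_\sigma=c_e(\ell)-c_e(\ell-1)$. A posted-price protocol fixes an ordering of $\cN$ and gives each player $i$ a price $p_i(\sigma)$ for each slot. If $i$ is the $\ell$-th user of $e$ in the ordering, she \emph{fills} the slot $(e,\ell)$ and pays its price.

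A player's payment depends only on her own path and those of her predecessors. Every improving move thus decreases the vector of payments lexicographically, so the protocol is convergent. Its equilibria are obtained by letting the players choose in order. Each player sees one \emph{available} slot on each edge, the first unfilled one, and takes a cheapest path. The loads created by her predecessors are her \emph{state}.

To break ties, we order the slots and add $\varepsilon_i2^r$ to the price of the $r$-th slot for player $i$. Here $\varepsilon_i>0$ depends only on her own prices. It is small enough to preserve all strict comparisons between sets of slots, and to keep her total surcharge below $\OPT(1)/|\cN|$. The PNE is then unique, and on parallel links ties go to the earlier slot. The surcharges add at most $1$ to the PoA, and we omit them from the calculations. In our protocols the prices of different players are independent, so \emph{each player's prices are independent of her state}.

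\medskip\noindent
\textbf{Levels.}
For the upper bounds, we scale the costs so that $\OPT(1)=1$, and we fix an optimal solution for each number of players. For $k\ge1$, let $n_k$ be the largest $q\le|\cN|$ with $\OPT(q)<2^k$. Let $\ell^*_{ke}$ be the load of $e$ in the optimal solution for $n_k$ players, and let $U_k(e)=\max_{j\le k}\ell^*_{je}$. The \emph{level} of a slot $(e,\ell)$ is the least $k$ with $\ell\le U_k(e)$, or $\infty$ if there is none. Throughout, $\kappa$ is the least $k$ with $n\le n_k$, and $\hat\kappa$ is the least $k$ with $\hat n\le n_k$. The following facts are due to \citet{GKST22}.

\begin{lemma}\label{lem:levels}
We have $2^\kappa\le2\,\OPT(n)$, and $\sum_ec_e(U_k(e))<2^{k+1}$ for every $k$. If the network is series-parallel and fewer than $n_k$ players have been routed in any way, then on some path all available slots have level at most $k$.
\end{lemma}
\begin{proof}
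The first bound follows from the minimality of $\kappa$, and the second from $\sum_ec_e(U_k(e))\le\sum_{j\le k}\OPT(n_j)$. Call a component of the series-parallel decomposition \emph{deficient} if it carries fewer players than in the optimal solution for $n_k$ players. The whole network is deficient. Both parts of a deficient series composition are deficient, and so is at least one part of a deficient parallel composition. Recursively, we obtain a path of deficient edges.
\end{proof}

\section{Games with General Cost Functions over Parallel Links}\label{sec:parallel}
Consider one edge that serves up to $K^2$ players at a total cost of $K$, and many edges that each serve one player at a cost of $1$. No player will be the first to use the large edge unless the small ones cost her at least $K$. Charging everyone that much is wasteful when there are so many players that the small edges are needed. It is enough, however, to charge $K$ to a random $1/K$ fraction of the players. The difficulty is to do this for all cost scales at once.

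In the two protocols of this section, slots of infinite level have a fixed price that exceeds all edge costs and all other prices. By Lemma~\ref{lem:levels} they are never chosen, so we disregard them.

\subsection{Warm-Up: A Mechanism without Predictions}

\paragraph{Cost-Sharing Mechanism.}
The label of player $i$ is a Poisson point process of unit intensity on $(0,\infty)^2$. For $b>0$, let $\nu_i(b)$ be the height of the lowest point in the strip $(0,b]\times(0,\infty)$. Let $\varphi_i(b)=\max\{b,1/\nu_i(b)\}$ and $\varphi_i(0)=0$, so that $\varphi_i$ is non-decreasing. We set
\[
p_i(\sigma)=\min\{\varphi_i(m_\sigma),\,2^{\lev(\sigma)}\}.
\]
This is at least $m_\sigma$, so the costs are covered. For breaking ties, we order the slots by level and then by load.

\begin{theorem}\label{thm:warm}
On parallel links with non-decreasing costs, this mechanism is convergent and has $\poa(N)\le3+7\ln n$ for every $N$.
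\end{theorem}
\begin{proof}
Fix the state of player $i$, and let $v_i$ be the least marginal cost of an available slot. Let $\sigma$ be the first unfilled slot in the tie-breaking order. It is available, and its level is at most $\kappa$ by Lemma~\ref{lem:levels}. Hence $v_i\le m_\sigma<2^\kappa$, and the player pays at most $\min\{\varphi_i(v_i),2^\kappa\}$.

If $v_i=0$ she pays nothing, so suppose that $v_i>0$. Since $\Pr[1/\nu_i(v_i)\ge x]\le v_i/x$, her expected payment is at most
\[
v_i+v_i\ln(2^\kappa/v_i)\le v_i\ln n+2^\kappa/n,
\]
where we used $\ln x\le x-1$ for $x=2^\kappa/(nv_i)$.

Now consider the lowest point in $(0,m_\sigma]\times(0,\infty)$. With probability $(1-\exp(-1))\,v_i/m_\sigma\ge0.6\,v_i/m_\sigma$, its height is at most $1/m_\sigma$ and its first coordinate is at most $v_i$. In that case $\varphi_i(v_i)=\varphi_i(m_\sigma)$, so no available slot is cheaper than $\sigma$, and the player fills $\sigma$. Each slot is filled at most once, and the slots of level at most $\kappa$ have total marginal cost below $2^{\kappa+1}$. Thus $0.6\sum_i\E[v_i]\le2^{\kappa+1}$. The theorem follows from $2^\kappa\le2\,\OPT(n)$, after adding $1$ for the surcharges.
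\end{proof}

\subsection{A Mechanism with Predictions}
The warm-up loses a constant at each of logarithmically many scales. To obtain constant consistency, we give each scale a probability that reflects how many slots of that scale have to be filled. All the scales of a level are then completed at about the same time.

Fix a non-decreasing $f:[1,\infty)\to[1,\infty)$ with $F=\sum_{r\ge0}1/f(2^r)<\infty$.

\paragraph{Cost-Sharing Mechanism.}
We first assign a \emph{base cost} $b_\sigma$ to every slot. The first slot of level $k$ on an edge $e$, if there is one, is an \emph{opening} with weight $c_e(U_k(e))=c_e(\ell^*_{ke})$. Rank the openings of level $k$ by weight, $w_1\ge w_2\ge\cdots$. These weights sum to less than $2^k$. For $j\ge0$, \emph{batch} $(k,j)$ consists of the openings of ranks $2^j,\dots,2^{j+1}-1$. We consider only non-empty batches.

Since $\sum_j2^jw_{2^j}\le2\sum_rw_r$, we can choose numbers $y_{kj}\ge w_{2^j}$ such that
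\begin{equation}\label{eq:batch}
2^k>y_{k0}>y_{k1}>\cdots\qquad\text{and}\qquad\sum_j2^jy_{kj}<2^{k+1}.
\end{equation}
The openings of batch $(k,j)$ have base cost $y_{kj}$, and all other slots have base cost $0$. The base costs cover the cost of every edge at every load. For breaking ties, we order the slots by level. Within a level the openings come first, in order of rank.

Let $\gamma=1/(4(6+F))$ and $\alpha_k=2^{-|k-\hat\kappa|/2}$. The prediction enters only through $\alpha_k$. Define the non-decreasing functions
\[
h_k(b)=\gamma\,\frac{b}{2^k}\left(\alpha_k+\frac1{f(2^k/b)}\right)\quad\text{for }0<b\le2^k,\qquad h_k(0)=0.
\]
The label of a player consists of independent uniform variables $u_{kj}\in[0,1]$, one for each batch. Batch $(k,j)$ \emph{lifts} a slot $\sigma$ for this player if
\[
\lev(\sigma)\ge k,\qquad b_\sigma<y_{kj},\qquad\text{and}\qquad u_{kj}<2^jh_k(b_\sigma).
\]
Her price for $\sigma$ is the largest $y_{kj}$ among the batches that lift it, or $b_\sigma$ if there are none.

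\begin{theorem}\label{thm:pred}
On parallel links with non-decreasing costs, this mechanism is convergent and, for every $N$,
\[
\poa(N)=O\big(f(\min\{\delta+1,n\})\big).
\]
The hidden constant depends only on $F$.
\end{theorem}
\begin{proof}
Let $v_i$ be the least base cost of a slot available to player $i$. We say that she is in \emph{stage} $k$ if $k$ is the lowest level that has an unfilled slot in her state. The players of a stage are consecutive, and by Lemma~\ref{lem:levels} the first $n_k$ players are in stages at most $k$.

In stage $k$, all available slots have level at least $k$, and every unfilled opening of level $k$ is available. If no such opening remains, then a slot of base cost $0$ is available. In both cases $v_i<2^k$. We use two lemmas. The first bounds the overcharging, and the second bounds the duration of a stage.

\begin{lemma}\label{lem:lift}
Each slot $\sigma$ is lifted with probability at most $1/2$, and its expected price is at most $3b_\sigma/2$.
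\end{lemma}
\begin{proof}
A slot of base cost $0$ is never lifted. For $b=b_\sigma>0$, \eqref{eq:batch} and $\sum_k\alpha_k\le6$ give
\[
\sum_{(k,j):\,y_{kj}>b}2^jh_k(b)\,y_{kj}\le2\gamma b\sum_{k:\,2^k>b}\left(\alpha_k+\frac1{f(2^k/b)}\right)\le2\gamma b\,(6+F)=\frac b2.
\]
This bounds the expected increase in the price. Since every $y_{kj}$ in the sum exceeds $b$, it also shows that the lifting probabilities sum to at most $1/2$.
\end{proof}

\begin{lemma}\label{lem:stage}
For every $k$, we have $\E\big[\sum_{i\text{ in stage }k}h_k(v_i)\big]\le12$.
\end{lemma}
\begin{proof}
Call a player \emph{$j$-active} if she is in stage $k$ and some opening $\sigma$ of batch $(k,j)$ is unfilled in her state. We first show that, given her state, a $j$-active player $i$ fills an opening of this batch with probability at least $2^jh_k(v_i)/2$.

Since $v_i\le y_{kj}$, we have $2^jh_k(v_i)\le4\gamma<1$. So the event $u_{kj}<2^jh_k(v_i)$ has probability $2^jh_k(v_i)$. On this event, every available slot has price at least $y_{kj}$. With probability at least $1/2$, the opening $\sigma$ is not lifted. These two events are independent, because batch $(k,j)$ cannot lift $\sigma$. If both occur, the player takes the earliest available slot of price $y_{kj}$. The available slots that precede $\sigma$ belong to batches $(k,j')$ with $j'\le j$, and those with $j'<j$ cost more than $y_{kj}$. So she fills an opening of batch $(k,j)$.

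Let $\tau_j$ be the sum of $h_k(v_i)$ over the $j$-active players. Let $X_i$ indicate that the $j$-active player $i$ fills an opening of batch $(k,j)$. An indicator $X$ with mean $p$ satisfies $\E[\exp(-X)]\le\exp(-p/2)$. Hence, given the state of $i$,
\[
\E\big[\exp\big(2^jh_k(v_i)/4-X_i\big)\big]\le1.
\]
The running product of these exponentials over the $j$-active players is therefore a supermartingale. The batch has at most $2^j$ openings, so $\E[\exp(2^j(\tau_j/4-1))]\le1$. Writing $x^+=\max\{x,0\}\le\exp(x)$, we obtain $\E[(\tau_j/4-1)^+]\le2^{-j}$.

The $j$-active players form a prefix of stage $k$, and every player of this stage with $v_i>0$ is $j$-active for some $j$. The sum in the statement thus equals $\max_j\tau_j$. This is at most $4+4\sum_j(\tau_j/4-1)^+$, whose expectation is at most $12$.
\end{proof}

By Lemma~\ref{lem:lift}, the expected total payment is at most $\frac32\sum_i\E[v_i]$. It therefore suffices to show that $\sum_i\E[v_i]$ is both $O(2^\kappa f(n))$ and $O(2^\kappa f(\delta+1))$. Applying Lemma~\ref{lem:stage} to each of the two terms of $h_k$ gives the following bounds on contributions to this sum.

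\begin{itemize}
\item[(A)] The players in stages at most $\hat\kappa$ contribute at most $\frac{12}{\gamma}\sum_{k\le\hat\kappa}2^k/\alpha_k=O(2^{\hat\kappa})$.
\item[(B)] For any $x\ge1$, the players with $v_i\ge2^\kappa/x$ contribute at most $\frac{12}{\gamma}\sum_{k\le\kappa}2^kf(x)=O(2^\kappa f(x))$. Indeed, such a player is in a stage $k\le\kappa$ and has $f(2^k/v_i)\le f(x)$.
\end{itemize}
For $x=n$, the players not covered by (B) contribute at most $2^\kappa$. This proves the bound in terms of $n$. For the bound in terms of $\delta$, we take $x=\delta+1$. It remains to show that the \emph{light} players, those with $0<v_i<2^\kappa/(\delta+1)$, contribute $O(2^\kappa)$.

\paragraph{Underprediction case: $\hat n\le n$.}
The first $\hat n$ players are covered by (A), and $\hat\kappa\le\kappa$. The light players among the other $\delta$ contribute at most $2^\kappa$.

\paragraph{Overprediction case: $\hat n>n$.}
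Now $\kappa\le\hat\kappa$, so (A) covers all the players. This suffices if $\hat\kappa\le\kappa+2$, so assume that $\hat\kappa>\kappa+2$. Call an opening \emph{cheap} if its base cost is below $2^\kappa/(\delta+1)$.

We claim that fewer than $\delta$ cheap openings have level above $\kappa$. Otherwise, select $\delta$ of them. Start from the loads $U_\kappa$, and for each selected opening, say of level $k$ on edge $e$, raise the load of $e$ to $U_k(e)$ if it is lower. The resulting loads accommodate at least $n_\kappa+\delta\ge\hat n$ players and cost less than $2^{\kappa+1}+2^\kappa$. Then $\OPT(\hat n)<2^{\kappa+2}$, which contradicts $\hat\kappa>\kappa+2$.

By this claim and \eqref{eq:batch}, the cheap openings have total base cost at most $5\cdot2^\kappa$. Given the state of a light player $i$, fix an available slot of base cost $v_i$. With probability at least $1/2$ it is not lifted, and then she fills a cheap opening of base cost exactly $v_i$. The light players therefore contribute at most $10\cdot2^\kappa$.
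\end{proof}

\subsection{A Matching Lower Bound}
We now show that condition \eqref{eq:sum} cannot be relaxed for convergent protocols. A constant factor in the guarantee can be absorbed into $f$.

\begin{theorem}\label{thm:lower}
Let $f:[1,\infty)\to[1,\infty)$ be such that $f(x)$ and $x/f(x)$ are non-decreasing. Suppose that for every parallel-link instance, universe, and prediction, some convergent randomized protocol has $\poa(N)\le f(\min\{\delta+1,n\})$ for all $N$. Then $f$ satisfies \eqref{eq:sum}. If the protocols can be taken deterministic, then $f(n)\ge n/(2f(1))$ for all $n$.
\end{theorem}
\begin{proof}
Fix $J$. For $j=1,\dots,J$, let $q_j=4^j$ and $K_j=q_j/(4f(q_j))$, so that $K_j$ is non-decreasing in $j$. Let $Q$ be sufficiently large. The instance has $Q$ \emph{small} edges of capacity $1$ and cost $1$, and $J$ \emph{large} edges, where the $j$-th has capacity $q_j$ and cost $K_j$. An edge has its stated cost at any positive load up to its capacity, and cost $Q^2$ if it is overloaded. We set $\hat n=|\cN|=Q$.

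For each realization of the protocol, fix a PNE of the game in which all of $\cN$ participates. We call it the \emph{full equilibrium}. Let $z_i$ be the payment of $i$ in it, and let $z$ be the payment of a uniformly random player. Since $\OPT(Q)\le Q$, we have $\E[z]\le f(1)$. Also, the full equilibrium overloads an edge with probability at most $f(1)/Q$. If $i$ is alone on a small edge in the full equilibrium, we call this edge her \emph{home}. When no edge is overloaded, all but at most $2q_J$ players have a home.

Fix $j$. The \emph{list} of a player $i$ consists of the $q_j$ small edges $e$ with the lowest values of $\xi_{ie}(\{i\})$, with ties broken in a fixed way. A set $N$ of $q_j$ players is \emph{clean} if each member has a home that is on the list of no other member. A uniformly random set fails to be clean with probability at most
\begin{equation}\label{eq:clean}
\frac{f(1)}Q+\frac{2q_J^2}Q+\frac{q_J^3}{Q-1},
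\end{equation}
which is at most $1/8$ for large $Q$.

\begin{lemma}\label{lem:clean}
If $N$ is clean and $z_i<K_j$ for all $i\in N$, then the game on $N$ has a PNE that uses none of the large edges $j,\dots,J$.
\end{lemma}
\begin{proof}
Start with all the members of $N$ at home. We perform improving best responses while keeping the large edges $j,\dots,J$ empty, and keeping every member away from the homes of the other members. Each member $i$ can then always pay $z_i$ by going home.

Suppose that $i$ can improve. If her home is a best response, she moves there. Otherwise her best response costs less than $z_i$. It is not one of the large edges $j,\dots,J$, since they would cost her at least $K_j$. It is not the occupied home of another member, since she could make that deviation at the same price in the full equilibrium. Finally, suppose that it is the vacant home of another member. This edge is not on her list, and some edge on her list has no other user. That edge is also a best response, and it is not the home of another member, so she moves there instead.

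The protocol is convergent, so the process ends in a PNE.
\end{proof}

The large edges $1,\dots,j-1$ have total capacity below $q_j/3$. So the PNE of Lemma~\ref{lem:clean} costs at least $2q_j/3$, while $\OPT(q_j)\le K_j$. The ratio is at least $8f(q_j)/3$. By Markov's inequality, a random set $N$ satisfies the hypothesis of the lemma with probability at most $3/8$. Hence, with probability at least $1/2$, it contains a player with $z_i\ge K_j$. A union bound gives $\Pr[z\ge K_j]\ge1/(2q_j)$ for every $j$. With $K_0=0$, we obtain
\[
f(1)\ge\E[z]\ge\sum_{j=1}^J\frac{K_j-K_{j-1}}{2q_j}\ge\frac38\sum_{j=1}^J\frac{K_j}{q_j}=\frac3{32}\sum_{j=1}^J\frac1{f(4^j)}.
\]
Since $J$ is arbitrary and $f$ is non-decreasing, \eqref{eq:sum} follows.

For deterministic protocols, use a single large edge of capacity $n$ and cost $K=2f(1)$. At least half of the players have $z_i<K$. As $Q$ grows, the probability that a random set of $n$ players contains only such players stays bounded away from zero, while the bound \eqref{eq:clean} tends to zero. So some set satisfies the hypothesis of Lemma~\ref{lem:clean}. The resulting PNE costs at least $n$, and $\OPT(n)\le K$.
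\end{proof}

\section{Games with General Cost Functions over Series-Parallel Networks}\label{sec:sp}
The mechanisms of Section~\ref{sec:parallel} create ties between slots. This no longer suffices when paths have many edges, because no edge knows the total cost of the paths that contain it. We instead multiply the costs of some slots by a random factor. The slots to be penalized are those of level above $\kappa$, which the protocol does not know. We show that it is enough for a label to guess $\kappa$ modulo a number of order $\log(2nd)$.

\paragraph{Cost-Sharing Mechanism.}
The label of a player is a triple $(L,r,j)$, drawn as follows.
\begin{itemize}
\item The period $L\in\{1,2,4,\dots\}$ has probability $\beta L^{-1/2}$, where $\beta=1-2^{-1/2}$.
\item Given $L$, the offset $r$ is a uniformly random residue modulo $L$.
\item Given $L$ and $r$, the exponent takes each value $j\in\{1,\dots,L\}$ with probability $2^{-j}$, and is $0$ otherwise.
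\end{itemize}
Slots with $m_\sigma=0$ have price $0$. For any other slot $\sigma$, let $k(\sigma)$ be the least integer $k\equiv r\pmod L$ with $m_\sigma\le2^{k+2}$. This integer may be negative. The player's price is
\[
p(\sigma)=\begin{cases}\min\{2^jm_\sigma,\ 2^{k(\sigma)+2}\}&\text{if }\lev(\sigma)>k(\sigma),\\ m_\sigma&\text{otherwise.}\end{cases}
\]
This rule also applies to slots of infinite level. We always have $m_\sigma\le p(\sigma)\le2^jm_\sigma$, so the costs are covered.

\begin{theorem}\label{thm:sp}
On a series-parallel network with non-decreasing costs in which every $s$--$t$ path has at most $d$ edges, this mechanism is convergent and has $\poa(N)=O(\log^2(2nd))$ for every $N$.
\end{theorem}
\begin{proof}
Let $B=2^{\kappa+2}\le8\,\OPT(n)$. Let $\Lambda$ be the least power of two with $2^\Lambda\ge2nd$, and let $\eta=dB2^{-\Lambda}\le B/(2n)$. Call a slot \emph{good} if its level is at most $\kappa$. By Lemma~\ref{lem:levels}, the good slots have total marginal cost below $B/2$, and every player has a path of available good slots. Fix the state of player $i$, and let $v_i$ be the least total marginal cost of the available slots on a path.

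\paragraph{Bounding the payment.}
If the price of a good slot $\sigma$ exceeds $m_\sigma$, then $k(\sigma)<\kappa$. So every good slot has price at most $B$, and the player pays at most $\min\{2^jv_i,dB\}$. We use the first bound when $j\le\Lambda$ and the second when $j>\Lambda$. Given $L$, her expected payment is then at most $(1+\min\{L,\Lambda\})v_i+\eta$. Summing two geometric series gives $\E[\min\{L,\Lambda\}]\le2\sqrt\Lambda$. Hence her expected payment is at most
\begin{equation}\label{eq:pay}
3\sqrt\Lambda\,v_i+\eta.
\end{equation}

\paragraph{Bounding the progress.}
We next show that the good slots she fills account for a substantial fraction of $v_i$. Condition on $L=\Lambda$ and $r\equiv\kappa\pmod\Lambda$, an event of probability $\beta\Lambda^{-3/2}$. There are three kinds of slots.
\begin{itemize}
\item A \emph{tiny} slot has $m_\sigma\le2^{-\Lambda}B$. Its price is at most $2^{-\Lambda}B$, so the tiny slots on any path cost at most $\eta$ in total.
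\item A \emph{medium} slot has $2^{-\Lambda}B<m_\sigma\le B$, and so $k(\sigma)=\kappa$. Its price is $m_\sigma$ if it is good, and $\min\{2^jm_\sigma,B\}$ otherwise.
\item Every other slot has price above $B$.
\end{itemize}
Let $P_j$ be the path that the player chooses when her exponent is $j$, and let $V_j$ be its price. Then $V_0=v_i$. A path of good slots costs less than $B/2+\eta\le B$, so $V_j<B$. In particular, $P_j$ contains no slot of price $B$ or more.

Let $g_j$ be the total marginal cost of the good medium slots on $P_j$, and let $\bar g_j$ be that of its other medium slots. For $j\ge1$, we evaluate $P_j$ at the exponents $j$ and $j-1$ to get
\[
V_j\ge g_j+2^j\bar g_j\qquad\text{and}\qquad V_{j-1}\le g_j+2^{j-1}\bar g_j+\eta.
\]
Hence $g_j\ge2V_{j-1}-V_j-2\eta$. The expectation over the exponent now telescopes:
\[
\sum_{j=1}^\Lambda2^{-j}g_j\ge V_0-2^{-\Lambda}V_\Lambda-2\eta\ge v_i-3\eta.
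\]
So the good slots that player $i$ fills have expected marginal cost at least $\beta\Lambda^{-3/2}(v_i-3\eta)$. Each slot is filled at most once, and summing over the players gives
\[
\sum_i\E[v_i]\le\frac{\Lambda^{3/2}B}{2\beta}+3n\eta=O(\Lambda^{3/2}B).
\]
By \eqref{eq:pay}, the expected total payment is $O(\Lambda^2B)$. Since $\Lambda\le2\log_2(2nd)$, the theorem follows.
\end{proof}

\section{Games with Convex Cost Functions over General Networks}\label{sec:general}
We now consider arbitrary stable protocols. When one player obstructs another, a protocol could let the second player onto the contested edge at a low price, and charge the first so much that she leaves. We construct a gadget that prevents this.

\paragraph{The Network.}
A \emph{lock} from $x$ to $y$ is a Braess graph with two private vertices $p$ and $q$. It consists of an \emph{inner path} with edges $(x,p),(p,q),(q,y)$ and two \emph{side edges} $(x,q),(p,y)$. The network $G^*$ has four main vertices $s,a,b,t$. It contains three locks, from $s$ to $a$, from $b$ to $t$, and from $s$ to $t$, and three further edges $(s,b)$, $(a,b)$, $(a,t)$. It has 10 vertices and 18 edges, and it is acyclic with these orientations. The proof below applies whether or not the paths must respect the orientations.

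The costs depend on a parameter $Z\ge10$ and are listed in Table~\ref{tab:costs}. They are all convex. We call an edge \emph{overloaded} if its cost is at least $Z^4$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Edges & $\ell=1$ & $\ell=2$ & $\ell\ge3$\\
\midrule
$(a,b)$ and the inner edges of the $s$--$a$ and $b$--$t$ locks & $1$ & $Z^4$ & $(\ell-1)Z^4$\\
$(s,b)$ and $(a,t)$ & $Z$ & $Z^3$ & $(\ell-2)Z^4$\\
the inner edges of the $s$--$t$ lock & $Z^2$ & $Z^4$ & $(\ell-1)Z^4$\\
all side edges & $Z^3$ & $Z^4$ & $(\ell-1)Z^4$\\
\bottomrule
\end{tabular}
\caption{The cost $c_e(\ell)$ of each edge of $G^*$.}\label{tab:costs}
\end{table}

Let $\rho$ be a Ramsey number such that every 3-coloring of the pairs of a $\rho$-element set has a monochromatic subset of six elements.

\begin{theorem}\label{thm:general}
Let $|\cN|\ge\rho+2$, and let $G^*$ be either directed or undirected. For every $R\ge1$ there is a value of $Z$ such that every stable resource-aware protocol, deterministic or randomized and with any prediction, has $\poa(N)>R$ for some set $N$ of at most six players. In particular, for $\hat n=3$ this happens with $\delta\le3$.
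\end{theorem}
\begin{proof}
We restrict attention to $\rho+2$ fixed players. First consider a deterministic protocol. Let $Z=10R$, and assume for contradiction that $\poa(N)\le R$ whenever $|N|\le6$.

Let $P$ be the path formed by the seven edges that cost $1$ at load one. Two players can be routed by sending one through the inner path from $s$ to $a$ and then $(a,t)$, and the other through $(s,b)$ and then the inner path from $b$ to $t$. A third player can take the inner path of the $s$--$t$ lock. Six players can be routed by sending two along each of these three routes, where the two cross their lock by $x,p,y$ and by $x,q,y$. Therefore
\[
\OPT(1)\le7,\qquad\OPT(2)\le3Z,\qquad\OPT(3)\le4Z^2,\qquad\OPT(6)\le9Z^3.
\]
We use the games with one, three and six players to constrain the shares, and then exhibit a bad equilibrium with two players. The \emph{solo price} of an edge or path for a player is what she pays for it when no one else uses it.

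\paragraph{One player.}
A lone player pays at most $7R<Z$ in equilibrium. So for every player, $P$ is the path of least solo price, and this price is at most $7R$.

\paragraph{Three players.}
A PNE with three players costs at most $4RZ^2<Z^3/2$. It thus uses no side edge, and no edge carries two players. Only three edges at $s$ are not side edges, so one of the players is alone on the inner path of the $s$--$t$ lock.

Call a player \emph{ordinary} if her solo price for that inner path is below $Z^3/2$. Any three players include an ordinary one, so at least $\rho$ players are ordinary. By the one-player case, an ordinary player has a solo price below $Z^3/2$ for the inner path of each of the three locks.

\paragraph{Six players.}
Call two players \emph{exclusive} at a lock if each of them pays more than $Z^3/2$ for its inner path when they both take it and no one else uses it.

\begin{lemma}\label{lem:lock}
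For each of the three locks, any six ordinary players include a pair that is exclusive at that lock.
\end{lemma}
\begin{proof}
A PNE with these six players costs at most $9RZ^3<Z^4$, so no edge is overloaded. Without overload, the edges at $s$ can carry exactly six players in total, and so can the edges at $t$. Each lock has $s$ or $t$ as an endpoint, so it is crossed by exactly two players. Their routes through it are edge-disjoint. The only such pair of routes, even in the undirected case, has one player $i$ on $x,p,y$ and the other player $i'$ on $x,q,y$.

Player $i$ pays at least $Z^3$ for $(p,y)$, and she could replace this edge by $(p,q)$ and $(q,y)$. The equilibrium condition gives
\[
\xi_{i,(p,q)}(\{i\})+\xi_{i,(q,y)}(\{i,i'\})\ge Z^3.
\]
Since $i$ is ordinary, $\xi_{i,(q,y)}(\{i,i'\})>Z^3/2$. Likewise, $i'$ could replace $(x,q)$ by $(x,p)$ and $(p,q)$, so $\xi_{i',(x,p)}(\{i,i'\})>Z^3/2$. Both of these shares are charged when $i$ and $i'$ take the inner path together.
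\end{proof}

It follows that some pair of ordinary players is exclusive at all three locks. Otherwise, color each pair by a lock at which it is not exclusive. A monochromatic set of six players would contradict Lemma~\ref{lem:lock}.

\paragraph{Two players.}
Take a pair $\{i,i'\}$ of ordinary players that is exclusive at all three locks. Name them so that $\xi_{i',(a,b)}(\{i,i'\})\ge Z^4/2$. Place $i$ on $P$, and place $i'$ on the inner path of the $s$--$t$ lock. These paths are edge-disjoint, so each player pays less than $Z^3/2$. We claim that this profile is a PNE.

Any path with a side edge costs a deviating player at least $Z^3$, so consider paths without side edges. Player $i$ would pay more than $Z^3/2$ on the inner path of the $s$--$t$ lock. On any other path she would pay the solo price, which is least for $P$. Player $i'$ would pay more than $Z^3/2$ on any path through the $s$--$a$ lock or the $b$--$t$ lock. Her only remaining option is the path $s,b,a,t$ in the undirected case, where she would pay at least $Z^4/2$.

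This PNE costs at least $3Z^2\ge Z\cdot\OPT(2)>R\cdot\OPT(2)$, a contradiction.

\paragraph{Randomized protocols.}
Let $C$ be the number of non-empty subsets of at most six of the $\rho+2$ players, and apply the argument above with $CR$ in place of $R$. In every realization, one of these sets has a ratio above $CR$. Their expected ratios therefore sum to more than $CR$, so one of them exceeds $R$.
\end{proof}

\section{Conclusion and Future Directions}
Random labels make cost sharing far less sensitive to uncertainty about the demand. On parallel links they reduce the dependence on the prediction error from linear to nearly logarithmic. On series-parallel networks of polynomial size they give a polylogarithmic PoA with no prediction. On general networks, even randomization together with an almost exact prediction gives no bound at all.

Several questions remain. We do not know whether Theorem~\ref{thm:sp} can be combined with constant consistency, or whether its dependence on $d$ is needed. Theorem~\ref{thm:lower} assumes convergence, so it leaves open whether a stable randomized protocol with best-response cycles can have a constant PoA on parallel links. Finally, it would be interesting to characterize the networks on which the PoA can be bounded in terms of $n$ and $\delta$. They include all series-parallel networks and exclude $G^*$.

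\end{document}
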